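\documentclass{article}
\usepackage{fullpage,amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{remark}[lemma]{Remark}
\newenvironment{proof}{\par\noindent{\sc Proof.}}{\hspace*{\fill}$\Box$\par\medskip}
\newcommand{\E}{\mathbf{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\viol}{\mathrm{viol}}

\begin{document}
\title{Limits of Quartet Tree Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Cilibrasi and Vit\'anyi turn a matrix of compression distances into a dendrogram by maximizing a quartet score $S(T)\in[0,1]$. Their hardness proof concerns arbitrary quartet costs and does not cover costs that come from distances. We bound how well the distance-based score can be optimized, at both ends of its range.

If some tree scores $1-\eps$, then a randomized algorithm, polynomial-time for each fixed $\eps$, attains expected score $1-O(\sqrt{\eps\log(1/\eps)})$. Under the Small-Set Expansion Hypothesis it is NP-hard to reduce this loss by more than a constant factor. If some tree beats the average tree by $\eps$, then in polynomial time one can beat it by $\Omega(\eps/\log(1/\eps))$ in expectation. Under the Unique Games Conjecture it is NP-hard to increase this gain by more than a constant factor. Without either hypothesis, it is NP-hard to come within a certain additive constant of the best score.

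The lower bounds hold for metrics with all distances in $[0.9,1]$. Under randomized reductions they also hold for files scored by the normalized compression distance of any normal compressor.
\end{abstract}

\section{Introduction}

Many trees can be drawn for one distance matrix, and the best one may be hard to find. The clustering method of Cilibrasi and Vit\'anyi \cite{CV05} computes the normalized compression distance (NCD) between every two files. It then searches heuristically for a tree $T$ with a high benefit score $S(T)$. When the search stops below 1, either no tree fits the matrix better or a better tree has been missed. We ask how much the best efficient algorithm has to miss.

{\bf Arbitrary Quartet Costs:}
A tree splits every four leaves into two pairs. The minimum quartet tree cost problem puts a price on each such pairing and asks for the cheapest tree. It is shown NP-hard in \cite{CV05,CV11} by pricing the pairings individually at 0 or 1. For such prices even the ratio $1/3$, attained by a random tree, is NP-hard to improve under the Unique Games Conjecture \cite{CM23}.

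{\bf Distance-Based Costs:}
In the clustering method, however, the price of the pairing $uv|xy$ is $d(u,v)+d(x,y)$. Only $\binom n2$ numbers determine all $3\binom n4$ prices, and the reductions above do not produce prices of this form. This is the version we study. Write $S^*$ for the best score and $S_0$ for the mean score of all trees. For small fixed $\eps>0$ we obtain the following guarantees, in expectation, and matching NP-hardness results.
\begin{center}
\begin{tabular}{llll}
best score & attainable in polynomial time & hardness assumes & Theorem\\ \hline
$1-\eps$ & $1-\Theta(\sqrt{\eps\log(1/\eps)})$ & Small-Set Expansion & \ref{th.sse}, \ref{th.alg}\\
$S_0+\eps$ & $S_0+\Theta(\eps/\log(1/\eps))$ & Unique Games & \ref{th.gain}
\end{tabular}
\end{center}
The first line is the main result. High scores are the case of practical interest: those in the experiments of \cite{CV05} range from $0.858$ to 1. The second line implies that the ratio $1/3$ can be beaten for distance-based costs. We also prove that there is no polynomial-time approximation scheme for the score unless P${}={}$NP (Theorem~\ref{th.np}).

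{\bf Related Work:}
Methods for solving the distance-based problem are developed in \cite{CV11,CKGP}. We know of no earlier hardness proof for it, and of no worst-case ratio better than $1/3$. The approximation scheme of \cite{JKL} needs one preferred pairing of equal weight in every quartet, whereas a distance matrix can put nearly all its weight on a vanishing fraction of the quartets. The hardness results of \cite{FJ} concern a different objective, balanced minimum evolution.

The closest lower bound is that of Charikar and Chatziafratis \cite{CC17}, who derive from \cite{RST} a gap of $\eps$ against $\sqrt\eps$ for Dasgupta's clustering cost. We start from the same theorem of \cite{RST}. The additional factor $\sqrt{\log(1/\eps)}$ arises because one very dissimilar pair of objects forces a good tree to be a long path with small subtrees attached.

Our algorithms borrow several ideas. Splitting once and continuing at random is analyzed for another objective in \cite{AAV}, and constant-size sketches of trees appear in \cite{VC}. Conditioning a semidefinite relaxation to remove correlations is due to \cite{BRS,RT}. Coupled rounding down a hierarchy comes from \cite{KT}, and Gaussian rounding with loss $\sqrt{\eps\log k}$ for $k$ labels from \cite{CMM}. The second line of the table follows from \cite{CW,KO} once Lemma~\ref{lem.split} is known.

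{\bf Outline:}
Section~2 rewrites the score as a sum over pairs, realizes arbitrary matrices by files, and proves NP-hardness. Section~3 treats scores near the average and Section~4 treats scores near 1. The algorithms work for every symmetric matrix. As is customary, we disregard the arbitrarily small numerical errors in solving semidefinite programs and in sampling Gaussians.

\section{The Tree Score}

Let $V$ be a set of $n\ge4$ objects and $d$ a real symmetric matrix on $V$. Sums over pairs run over unordered pairs of distinct objects. A {\em tree} has leaf set $V$ and internal nodes of degree 3. It {\em embeds} $uv|xy$ if the paths from $u$ to $v$ and from $x$ to $y$ have no common node.

\begin{definition}\rm
The cost of $uv|xy$ is $d(u,v)+d(x,y)$, and $C_T$ is the total cost of the pairings embedded in $T$. Let $m$ and $M$ be the sums, over all quartets, of the least and the greatest of the three costs. We assume $M>m$. The {\em score} of $T$ is $S(T)=(M-C_T)/(M-m)$.
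\end{definition}

A uniformly random tree embeds each pairing with probability $1/3$, so $S_0\ge1/3$.

{\bf Branches:}
Put $P=\binom{n-2}2$. Let $\pi_T(u,v)$ be the fraction of the $P$ pairs $\{x,y\}\subseteq V\setminus\{u,v\}$ for which $T$ embeds $uv|xy$. Then
\begin{equation}\label{eq.cost}
C_T=P\sum d(u,v)\,\pi_T(u,v).
\end{equation}
Deleting the nodes of the path from $u$ to $v$ divides the other leaves into the {\em branches} of that path. The {\em mass} of a set of leaves is its size divided by $n$. Let $q_T(u,v)$ be the sum of the squared masses of the branches. This is the probability that two independent uniform leaves $x,y$ lie in one branch. Conditioning on $u,v,x,y$ being distinct gives $\pi_T(u,v)$, so
\begin{equation}\label{eq.q}
|\pi_T(u,v)-q_T(u,v)|\le5/n.
\end{equation}
We also use the standard fact that every tree has a {\em balanced edge}, whose two sides have masses in $[1/3,2/3]$. If $u,v$ are on the same side of it, then $q_T(u,v)\ge1/9$.

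{\bf Normalization:}
Scores do not change when $d$ is multiplied by a positive number, or when $d(u,v)$ is replaced by $d(u,v)-a(u)-a(v)$. Every matrix is therefore equivalent to a metric with all distances in $[0.9,1]$, and we may use signed entries in reductions. Every matrix is also equivalent to a {\em centered} one, for which $\sum_{v\ne u}d(u,v)=0$ for all $u$. To center $d$, solve the nonsingular system $(n-2)a(u)+\sum_va(v)=\sum_{v\ne u}d(u,v)$. Write $W=\sum|d(u,v)|$.

\begin{lemma}\label{lem.norm}
We have $M-m\le PW$. If $d$ is centered, then $M-m\ge\binom{n-1}2W/6$.
\end{lemma}
\begin{proof}
Two costs of a quartet differ by at most the sum of the absolute values of its six entries, and every pair is in $P$ quartets. This gives the first bound.

For the second, fix $u,v$. Sum over $\{x,y\}$ the cost of $uv|xy$ minus the mean of the other two costs. Centering gives $\sum_{x\ne u,v}d(u,x)=-d(u,v)$ and $\sum_{\{x,y\}}d(x,y)=d(u,v)$. Hence the sum equals
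\[
(P+1+(n-3))\,d(u,v)=\tbinom{n-1}2d(u,v).
\]
Each term is bounded in absolute value by the range of the costs of its quartet. Summing over $\{u,v\}$ counts each quartet six times.
\end{proof}

{\bf Files:}
Following \cite{CV05}, a {\em normal compressor} is the length function $Z$ of a prefix code that satisfies
\[
Z(x)\le|x|,\quad Z(xx)=Z(x),\quad Z(xy)=Z(yx)\ge Z(x),\quad Z(xy)+Z(z)\le Z(xz)+Z(yz),
\]
each up to a term logarithmic in the lengths. Its NCD is $(Z(xy)-\min\{Z(x),Z(y)\})/\max\{Z(x),Z(y)\}$.

\begin{lemma}\label{lem.files}
Fix a normal compressor. Given $d$ and $\xi>0$, one can generate, in randomized time polynomial in the input size and $1/\xi$, files $x_u$ with the following property. With probability at least $0.9$, the score of every tree under their NCD matrix is within $\xi$ of its score under $d$.
\end{lemma}
\begin{proof}
Center $d$, scale it to $W=1$, and take a large integer $B$. Give each pair an independent random binary block of length $b(u,v)=\lfloor B(1-d(u,v))\rfloor$. Let $x_u$ consist of the blocks of the pairs containing $u$, padded with fresh random bits to length $N=2Bn$. We omit terms $O(\log N)$ from the code lengths.

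By the Kraft inequality, with probability at least $0.9$ all blocks and files have code length equal to their length, and $Z(x_ux_v)\ge2N-b(u,v)$ for all pairs. For the reverse bound put $Z(y|x)=Z(xy)-Z(x)$. The axioms give $Z(y|x)\le Z(y|z)+Z(z|x)$. If $z$ is a prefix or suffix of $x$, then $xz$ or $zx$ is a prefix or suffix of $xx$, so $Z(z|x)=0$. The same then holds for every substring $z$. Taking for $z$ the shared block gives $Z(x_v|x_u)\le Z(x_v|z)=N-b(u,v)$.

Thus $2n\,\mathrm{NCD}(x_u,x_v)-(2n-1)=d(u,v)+O((\log N)/B)$. By Lemma~\ref{lem.norm} the scores change by $O(n^2(\log N)/B)$. This is below $\xi$ for a $B$ polynomial in $n/\xi$.
\end{proof}

Each reduction below has a constant gap. It can therefore be made to output files instead of a matrix, at the price of becoming randomized.

\begin{theorem}\label{th.np}
There is a constant $c>0$ such that it is NP-hard to find, given $d$, a tree with $S(T)\ge S^*-c$.
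\end{theorem}
\begin{proof}
Let $\beta$ be the least fraction of edges left uncut by a bipartition of a graph $(U,E)$. For some constant $c_0>0$ it is NP-hard to estimate $\beta$ within $c_0$ \cite{Ha}. Put $\Lambda=36/c_0$. Take objects $u,\bar u$ for each $u\in U$, and add dummy objects until $n=|U|^2$. Put $d(u,v)=1/|E|$ for each edge, $d(u,\bar u)=\Lambda\deg(u)/(2|E|)$, and all other entries 0. Then $W=1+\Lambda$, and
\[
C_T/P=\E\,q_T(u,v)+\Lambda\,\E\,q_T(u,\bar u)+o(1),
\]
where $(u,v)$ is a random oriented edge.

({\em From cuts to trees:}) Attach the dummies one by one along a path. Put each $u$ in a subtree at the end given by an optimal cut, and $\bar u$ in a subtree at the other end. Pairs at opposite ends have $q_T=o(1)$, so $C_T/P\le\beta+o(1)$.

({\em From trees to cuts:}) Root any tree $T$ at a balanced edge. If $u,v$ are on the same side, we claim
\[
1\le q_T(u,v)+3\sqrt{q_T(u,\bar u)}+3\sqrt{q_T(v,\bar v)}.
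\]
This is clear if $\bar u$ or $\bar v$ is on that side too. Otherwise consider the two subtrees below the lowest common ancestor of $u$ and $v$. One is a branch of the path from $u$ to $\bar u$, and the other is a branch of the path from $v$ to $\bar v$. Their total mass $s$ is thus at most $\sqrt{q_T(u,\bar u)}+\sqrt{q_T(v,\bar v)}$. The claim follows from $q_T(u,v)\ge(1-s)^2\ge1-2s$.

Average over the edges and use $6\sqrt x\le\Lambda x+9/\Lambda$. We get $\beta\le C_T/P+c_0/4+o(1)$ for every $T$. By Lemma~\ref{lem.norm}, a tree of score at least $S^*-c$ has $C_T/P\le\beta+cW+o(1)$. For $c=c_0/(4W)$ it yields an estimate of $\beta$ within $c_0$.
\end{proof}

\section{Trees Better Than Average}

In this section $d$ is centered. The mean of $C_T$ is then 0, so $S(T)-S_0=-C_T/(M-m)$. For $\sigma\in\{-1,1\}^V$ put
\[
Q(\sigma)=-\sum d(u,v)\sigma_u\sigma_v,\qquad Q^*=\max_\sigma Q(\sigma).
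\]
Let $T_\sigma$ be uniformly random among the trees that have an edge separating the two signs, or among all trees if $\sigma$ is constant.

\begin{lemma}\label{lem.split}
Every tree satisfies $-C_T\le\binom n2Q^*$, and $\E[-C_{T_\sigma}]=\binom{n-1}2Q(\sigma)/6$. Consequently
\[
Q^*/(6W)\le S^*-S_0\le12\,Q^*/W.
\]
\end{lemma}
\begin{proof}
({\em Upper bound:}) Choose a uniform pair $\{x,y\}$. Give independent random signs to $x$, to $y$, and to each branch of the path between them. The leaves $u,v$ lie in one branch exactly when $T$ embeds $uv|xy$. Hence $\E\,\sigma_u\sigma_v=P\pi_T(u,v)/\binom n2$, and \eqref{eq.cost} gives $-C_T=\binom n2\E\,Q(\sigma)$.

({\em One split:}) Let the two sides have sizes $a$ and $b$, and let $D$ be the sum of the entries between them. By centering, the entries within each side sum to $-D/2$, so $Q(\sigma)=2D$. If $a\le1$ or $b\le1$, both sides of the asserted identity are 0. Otherwise a quartet with two objects on each side is paired by sides, and every other quartet is paired uniformly at random. So $P(\E\,\pi_{T_\sigma}-1/3)$ equals $\frac23\binom b2$ within the first side, $\frac23\binom a2$ within the second, and $-\frac13(a-1)(b-1)$ between them. Therefore
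\[
\E[-C_{T_\sigma}]=\frac D3\left(\binom a2+\binom b2+(a-1)(b-1)\right)=\frac D3\binom{n-1}2.
\]
The last assertion follows from Lemma~\ref{lem.norm}.
\end{proof}

Thus one well-chosen split, with everything else left to chance, obtains a fraction $(n-2)/(6n)$ of the best possible gain over $S_0$.

We use two published results. Charikar and Wirth \cite{CW} show that if $Q^*\ge\eps W$, then a $\sigma$ with $Q(\sigma)=\Omega(\eps W/\log(1/\eps))$ in expectation can be found in randomized polynomial time. Khot and O'Donnell \cite{KO} show that, under the Unique Games Conjecture, it is NP-hard for small fixed $\eps$ to distinguish weighted graphs with maximum cut fraction at least $\frac12+\eps$ from those with at most $\frac12+O(\eps/\log(1/\eps))$.

\begin{theorem}\label{th.gain}
There are constants $c,c'>0$ such that the following hold for all sufficiently small $\eps>0$.

(i) A randomized polynomial-time algorithm has expected score at least $S_0+c\eps/\log(1/\eps)$ whenever $S^*\ge S_0+\eps$.

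(ii) Under the Unique Games Conjecture, it is NP-hard to distinguish $S^*\ge S_0+\eps$ from $S^*\le S_0+c'\eps/\log(1/\eps)$.
\end{theorem}
\begin{proof}
(i) By Lemma~\ref{lem.split}, $Q^*\ge\eps W/12$. Find $\sigma$ by \cite{CW} and output $T_\sigma$. Its expected gain is at least $\E\,Q(\sigma)/(6W)$.

(ii) Take a graph with edge weights $w_{uv}$ of sum 1 and maximum cut $(1+\beta)/2$. Use two objects $(u,1),(u,-1)$ for each vertex, and put $d((u,s),(v,t))=st\,w_{uv}$, where $w_{uu}=0$. This matrix is centered, and $W=4$. Also $Q(\sigma)=-4\sum w_{uv}y_uy_v$, where $y_u=(\sigma_{u,1}-\sigma_{u,-1})/2$. This expression is affine in each $y_u$, so it attains its maximum with all $y_u=\pm1$. Thus $Q^*=4\beta$ and $\beta/6\le S^*-S_0\le12\beta$. Now apply \cite{KO}.
\end{proof}

\begin{remark}\rm
Fix a small $\eps$, and output the better of the tree from (i) and a uniformly random tree. If $S^*\ge S_0+\eps$, the expected score exceeds $1/3$ by a constant. Otherwise it is at least $S_0\ge S^*/2$. This gives an approximation ratio strictly above $1/3$ on all distance matrices.
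\end{remark}

\section{Nearly Perfect Trees}

A negative entry asks for its two objects to be paired, and a positive entry asks for them not to be. Put $\viol_T(u,v)=1-\pi_T(u,v)$ if $d(u,v)<0$, and $\viol_T(u,v)=\pi_T(u,v)$ otherwise. If $W^-$ is the total absolute value of the negative entries, then
\begin{equation}\label{eq.F}
F(T):=\sum|d(u,v)|\,\viol_T(u,v)=C_T/P+W^-.
\end{equation}

\subsection{The Lower Bound}

View a weighted graph on $U$ as a symmetric distribution of pairs $(u,v)$ with marginal $\mu$, and write $\mathrm{cut}(A)=\Pr[u\in A,\ v\notin A]$. The Small-Set Expansion Hypothesis \cite{RS} asserts that for every $\eta>0$ there is a $\delta>0$ for which it is NP-hard to distinguish two cases: some set of measure $\delta$ has cut at most $\eta\delta$, or every such set has cut at least $(1-\eta)\delta$.

Raghavendra, Steurer and Tulsiani \cite{RST} derive the following from the hypothesis. For all small $\eps>0$, all integers $k\ge2$ and all $\gamma>0$, it is NP-hard to distinguish these cases.
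\begin{description}
\item[Yes:] $U$ has a partition into $k$ sets, each of measure $1/k$ and cut at most $2\eps/k$.
\item[No:] Every $A\subseteq U$ has $\mathrm{cut}(A)\ge\Pr[g\ge\tau>g']-\gamma$. Here $g,g'$ are standard Gaussians with correlation $1-\eps/2$, and $\Pr[g\ge\tau]=\mu(A)$.
\end{description}

\begin{theorem}\label{th.sse}
Assume the Small-Set Expansion Hypothesis. There is a $c>0$ such that, for all sufficiently small $\eps>0$, it is NP-hard to distinguish matrices with $S^*\ge1-\eps$ from matrices with $S^*\le1-c\sqrt{\eps\log(1/\eps)}$.
\end{theorem}
\begin{proof}
Take $k=\lceil1/\eps\rceil$, $\gamma=\eps^2$ and $\theta=\eps^{1/8}$. We first simplify the No case. Given $g\ge\tau>0$, we have $g\le\tau+\sqrt\eps$ with probability at least $1-e^{-\tau\sqrt\eps}$. Given any such $g$, the variable $g'$ has mean at most $g$ and variance at least $\eps/2$, so $g'<\tau$ with probability $\Omega(1)$. If $\mu(A)\le5\theta$, then $\tau=\Omega(\sqrt{\log(1/\eps)})$. So in the No case
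\begin{equation}\label{eq.exp}
\mathrm{cut}(A)\ge\varphi\mu(A)-\gamma\quad\text{whenever }\mu(A)\le5\theta,
\end{equation}
where $\varphi=c_1\sqrt{\eps\log(1/\eps)}\le1$ and $c_1>0$ is absolute.

({\em Construction:}) Make $\lceil N\mu(u)\rceil$ copies of each vertex $u$, and add two objects $\alpha,\omega$. Terms $o(1)$ below vanish as $N/|U|$ grows, and we take this ratio to be a large constant depending on $\eps$. Draw $(u,v)$ from the graph and then independent uniform copies $u',v'$. The distribution of $u'$ is within $(|U|+2)/N$ of uniform in total variation. The entry of a pair of distinct copies is minus the probability that this pair is drawn. Put $d(\alpha,\omega)=1$ and all other entries 0. By \eqref{eq.F},
\[
1-S(T)=\frac{F(T)-F_0}{\kappa},\qquad F_0=\frac mP+W^-\ge0,\qquad\kappa=\frac{M-m}P\le W\le2.
\]

({\em Yes case:}) Join $\alpha$ to $\omega$ by a path with $k$ subtrees attached, one for the copies of each part. The pair $\alpha,\omega$ contributes $1/k+o(1)$ to $F$. Pairs within a part contribute at most $2/k+o(1)$, and the other pairs at most $2\eps$. So this tree has $F_0\le F(T)\le6\eps$. A random tree has $\E\,F\ge1/3$, whence $\kappa\ge1/3-6\eps\ge1/4$. It follows that $S^*\ge1-24\eps$.

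The number $F_0$ is computable in polynomial time. If it exceeds $6\eps$ we answer No at once, so assume $F_0\le6\eps$.

({\em No case:}) We show that every tree has $F(T)\ge\varphi/50$. If the path from $\alpha$ to $\omega$ has a branch of mass above $\theta$, then $F(T)\ge\eps^{1/4}-o(1)$, which suffices.

Otherwise, call a branch of this path {\em central} if the branches before it and those after it both have total mass at least $1/4$. The central branches have total mass at least $1/2-2\theta-o(1)$. We can therefore form disjoint blocks of whole central branches, each of mass in $[\theta,2\theta]$, with total mass at least $1/3$.

Suppose $u'$ is in a block and $v'$ is not in that block. Their path contains the node at which the branch of $u'$ is attached. Deleting that node leaves components of mass at most $3/4$. Hence $1-q_T(u',v')\ge1/4$.

Fix a block, and let $f(u)$ be the fraction of the copies of $u$ that lie in it. The event just described has probability $e=\E\,f(u)(1-f(v))$. The sets $\{f>s\}$ with $s\ge1/2$ have measure at most $2\E f\le5\theta$. By \eqref{eq.exp},
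\[
e\ge\E\,(f(u)-f(v))_+=\int_0^1\mathrm{cut}(\{f>s\})\,ds\ge\varphi\,\E\,(f-\tfrac12)_+-\gamma.
\]
By symmetry we also have
\[
2e=\E\,[f(u)(1-f(v))+f(v)(1-f(u))]\ge\E\min\{f,1-f\}.
\]
Since $f=\min\{f,1-f\}+2(f-\frac12)_+$, these bounds give $e\ge\varphi\,\E f/4-\gamma$.

The events of different blocks are disjoint, and there are at most $1/\theta$ blocks. So
\[
F(T)\ge\tfrac14(\varphi/12-\gamma/\theta)-o(1)\ge\varphi/50.
\]
Thus $1-S^*\ge(\varphi/50-6\eps)/2\ge\varphi/200$. Replacing $\eps$ by $\eps/24$ proves the theorem.
\end{proof}

\subsection{A Matching Algorithm}

Fix $\eps\le1/20$ and put $\eta=\eps^2$ and $\gamma=\eps^6$. Let $d$ be centered with $W=1$, and let $T^*$ be an optimal tree, with $S(T^*)\ge1-\eps$. We assume $n\ge1/\gamma$, since smaller instances can be solved exhaustively.

{\bf Heavy and Light Pairs:}
Define a probability distribution on $V$ by
\[
\nu(u)=\frac1{2n}+\frac14\sum_{v\ne u}|d(u,v)|.
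\]
A pair is {\em light} if $|d(u,v)|\le(\nu(u)+\nu(v))/(\eps n)$, and {\em heavy} otherwise. For every symmetric $f\ge0$,
\begin{equation}\label{eq.light}
\sum_{\rm light}|d(u,v)|f(u,v)\le\frac1\eps\,\E_{u\sim\nu,\ v\ \rm uniform}\,f(u,v)\le\frac2\eps\,\E_{u,v\sim\nu}\,f(u,v).
\end{equation}
Put $L(T)=\sum_{\rm light}d\,\pi_T$ and $H(T)=\sum_{\rm heavy}|d|\,\viol_T$. Then $C_T/P$ equals $L(T)+H(T)$ plus a number independent of $T$. We shall reproduce $L(T^*)$ almost exactly while keeping $H$ small.

\begin{lemma}\label{lem.heavy}
$H(T^*)\le11\eps$.
\end{lemma}
\begin{proof}
Consider a pair $\{u,v\}$ in a quartet. Let $R$ be the sum of the absolute values of the other five entries. Let $J=1$ if $T^*$ goes against the sign of $d(u,v)$ in this quartet, and $J=0$ otherwise. The cost of the embedded pairing exceeds the least cost by at least $J|d(u,v)|-R$. This number is positive for at most one of the six pairs. So the excess is also at least the sum of these numbers over the heavy pairs of the quartet.

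For a heavy pair, the mean of $J$ over its $P$ quartets is $\viol_{T^*}(u,v)$. The mean of $R$ is at most
\[
\frac1P+\frac2{n-2}\Big(4\nu(u)+4\nu(v)-\frac4n\Big)\le\frac{10(\nu(u)+\nu(v))}n\le10\eps|d(u,v)|.
\]
Summing over all quartets gives $H(T^*)-10\eps\le(C_{T^*}-m)/P$. By Lemma~\ref{lem.norm} the right side is at most $\eps$.
\end{proof}

\begin{definition}\rm
A {\em skeleton} is a rooted binary tree with $k\le4/\eta$ leaves, called {\em labels}, together with a distribution $p$ on the labels whose values are multiples of $1/n$. Each label has mass at most $2\eta$. The subtree of each internal node has mass above $\eta$, and the two {\em sides} of the root have masses in $[1/3,2/3]$.

For labels $a,b$, let $q(a,b)$ be the probability that the path between two independent $p$-random labels avoids the path from $a$ to $b$. For a labeling $\ell$ of $V$, define $L(\ell)$ and $H(\ell)$ by substituting $q(\ell_u,\ell_v)$ for $\pi_T(u,v)$.
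\end{definition}

\begin{lemma}\label{lem.skel}
(i) Some skeleton has a labeling $\ell^*$ with label frequencies $p$ such that $L(\ell^*)\le L(T^*)+O(\eps)$ and $H(\ell^*)\le34\eps$.

(ii) From a labeling $\ell$ with frequencies $p'$ one can build a tree $T$ with
\[
L(T)+H(T)\le L(\ell)+H(\ell)+5\|p'-p\|_1+O(\eps).
\]
\end{lemma}
\begin{proof}
(i) Root $T^*$ by subdividing a balanced edge. Call a node {\em big} if its subtree has mass above $\eta$. There are at most $1/\eta$ big nodes without a big child. The leaves below each of them form one class, and we replace that subtree by a label.

The big nodes with exactly one big child form at most $2/\eta$ chains. Cut each chain greedily into segments, so that the small subtrees attached to a segment have total mass at most $2\eta$, and at least $\eta$ except in the last segment. The leaves of these subtrees form one class. Contract the segment to a single node with one label attached. The result is a skeleton, and $\ell^*$ maps each object to its class.

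Restricting $T^*$ to any choice of one leaf per class gives the skeleton. If $u,v$ are in different classes, then $u,v$ and two random leaves are in four different classes except with probability at most $10\eta$. So $|q(\ell^*_u,\ell^*_v)-q_{T^*}(u,v)|\le10\eta$. Light pairs within a class have total weight at most $2\eta/\eps=2\eps$, by \eqref{eq.light}. With \eqref{eq.q} this proves the bound on $L$.

If $u,v$ are in one class $a$, then $1-q(a,a)\le4\eta$. Moreover, the leaves outside the class lie in at most two branches of their path, so $q_{T^*}(u,v)\ge(1-2\eta)^2/2\ge1/3$. In all cases, then, the violation of a pair under $\ell^*$ is at most $3\,\viol_{T^*}+10\eta+15/n$. Apply Lemma~\ref{lem.heavy}.

(ii) Replace each label by any binary tree on the objects carrying it. Remove empty subtrees and suppress nodes of degree 2. If neither $x$ nor $y$ shares a label with $u$ or $v$, then the two paths are disjoint in $T$ exactly when the paths between their labels are. Changing $p'$ to $p$ changes the probability of the latter event by at most $\|p'-p\|_1$. Therefore
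\[
|\pi_T(u,v)-q(\ell_u,\ell_v)|\le5/n+4\max_ap'_a+\|p'-p\|_1.
\]
Finally, $\max_ap'_a\le2\eta+\|p'-p\|_1$.
\end{proof}

{\bf Levels:}
Let $s(a,b)$ be the mass of the smallest rooted subtree containing $a$ and $b$, and let $h=\lceil\log_2(1/\eta)\rceil$. We define nested equivalence relations on the labels, and call their classes {\em clusters}. At level 0 all labels are equivalent. At level 1, $a\equiv_1b$ if they are on the same side. For $2\le i\le h$, $a\equiv_ib$ if $a=b$ or $s(a,b)\le2^{-i}$. At level $h$ the clusters are single labels.

For $a\ne b$, every branch of their path has mass at most $\max\{1-s(a,b),2/3\}$, and $q(a,b)\ge(1-s(a,b))^2$. Hence
\begin{equation}\label{eq.neg}
2^{-i-1}\le1-q(a,b)\le8\cdot2^{-i}\qquad\text{if $a,b$ first differ at level $i$.}
\end{equation}
Let $\psi(a)\le4/9$ be the sum of the squared masses of the subtrees that hang, within the side of $a$, from the path between $a$ and the root. For labels on opposite sides, $q(a,b)=\psi(a)+\psi(b)$. For labels on the same side, $q(a,b)\ge1/9$. So always
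\begin{equation}\label{eq.pos}
q(a,b)\le\psi(a)+\psi(b)+\mathbf 1[a\equiv_1b]\le18\,q(a,b).
\end{equation}

{\bf Rounding:}
A {\em pair system} gives, for every $u,v\in V$, a distribution of labels $(X_u,X_v)$ with marginals $p_u,p_v$. It also gives vectors $x_{u,a}$ with $\langle x_{u,a},x_{v,b}\rangle=\Pr[X_u=a,X_v=b]$, including for $u=v$. There need not be a joint distribution of all the $X_u$. For a given pair $u,v$ write
\[
\delta_i=\Pr[X_u\not\equiv_iX_v],\qquad\Delta(u,v)=\sum_{a,b}\big|\Pr[X_u=a,X_v=b]-p_u(a)p_v(b)\big|.
\]

We use correlated sampling \cite{KT}. Finitely many distributions with densities $f_u$ can be sampled together so that any two samples differ with probability at most twice the total variation distance. To do so, repeatedly draw a uniform point $(z,s)$ under the graph of $\sum_uf_u$, and let $u$ take the first $z$ with $s\le f_u(z)$. This takes expected polynomial time for the finite and Gaussian distributions below.

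\begin{lemma}\label{lem.round}
Let $\lambda=\sqrt{8\ln(h/\gamma)}$. Given a pair system, one can efficiently sample a labeling $Y$ such that, for all $u\ne v$:

(a) $Y_u$ has distribution $p_u$.

(b) $Y_u,Y_v$ first differ at level $i$ with probability at most $12\lambda\sqrt{\delta_i}$. Also $\Pr[Y_u\equiv_1Y_v]\le12\lambda\sqrt{1-\delta_1}$.

(c) The distribution of $(Y_u,Y_v)$ is within $3\gamma+2\Delta(u,v)/\gamma$ of $p_u\times p_v$ in total variation.
\end{lemma}
\begin{proof}
({\em Vectors:}) The sums $\sum_ax_{u,a}$ have all inner products 1, so they equal one unit vector $x_0$. Let $z^i_u$ be the direct sum, over the clusters $B$ of level $i$, of the vectors $\sum_{a\in B}x_{u,a}-p_u(B)x_0$. Then $\langle z^i_u,z^i_v\rangle$ is the sum over $B$ of the covariances of the events $X_u\in B$ and $X_v\in B$. Therefore
\begin{equation}\label{eq.z}
\|z^i_u\|^2=1-\sum_Bp_u(B)^2,\qquad\|z^i_u-z^i_v\|^2\le2\delta_i,\qquad|\langle z^i_u,z^i_v\rangle|\le\Delta(u,v).
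\end{equation}
In particular, the likeliest level-$i$ cluster of $u$ has probability at least $1-\|z^i_u\|^2$.

({\em Groups:}) At each level $i\ge1$ put $y_u=\lambda\,z^i_u\otimes z^i_u/\|z^i_u\|^2$, or $y_u=0$ if $z^i_u=0$. Apply correlated sampling to the Gaussians with means $y_u$ and identity covariance. Objects that receive the same point form a {\em group} of level $i$.

If $z^i_u,z^i_v$ are nonzero and at angle $\vartheta$, the two means are at distance $r=\sqrt2\lambda\sin\vartheta$. The total variation distance is then $\Pr[|g|\le r/2]$ for a standard Gaussian $g$. So $u,v$ are in different groups with probability at most $r$, and in the same group with probability at most $e^{-r^2/8}$.

Also give each $u$ a sign, according to the side of one random hyperplane through the origin on which $z^1_u$ lies. Zero vectors get the positive sign.

({\em Labels:}) Each group of level 1 draws its own uniform $t\in[0,1]$. A member $u$ uses $t$ if its sign is positive and $1-t$ otherwise. It goes to the left side if this number is below $p_u(\mathrm{left})$.

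At level $i\ge2$, for each group and each cluster $A$ of level $i-1$, perform an independent correlated sampling of subclusters. Member $u$ samples from $p_u(\cdot\mid A)$, provided $p_u(A)>0$. Object $u$ follows its choices from the root down to a label $Y_u$. This label has distribution $p_u$ even when all groups and signs are given. That proves (a).

({\em Proof of (b):}) Let $\mathcal E$ be the event that $u,v$ are in different groups of level $i$ or, if $i=1$, have different signs. Say $\zeta=\|z^i_u\|\le\|z^i_v\|$. If $\zeta>0$, both $\zeta\sin\vartheta$ and $\zeta\vartheta/\pi$ are at most $\|z^i_u-z^i_v\|$. Hence in any case
\[
\zeta\Pr[\mathcal E]\le(2\lambda+\sqrt2)\sqrt{\delta_i}.
\]
Given $\mathcal E$, the label $Y_u$ misses the likeliest cluster of $u$ with probability at most $\zeta^2\le\zeta$. The label $Y_v$ misses that cluster with probability at most $\zeta+\delta_i$. So they differ at level $i$ with probability at most $2\zeta+\delta_i$.

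Given that $\mathcal E$ fails, they first differ at level $i$ with probability at most
\[
\sum_A\min\{p_u(A),p_v(A)\}\sum_{B\subseteq A}\left|\frac{p_u(B)}{p_u(A)}-\frac{p_v(B)}{p_v(A)}\right|\le2\sum_B|p_u(B)-p_v(B)|\le4\delta_i.
\]
Here $A$ and $B$ range over the clusters of levels $i-1$ and $i$. The first inequality holds because the term of $A$ is at most $\sum_{B\subseteq A}|p_u(B)-p_v(B)|+|p_u(A)-p_v(A)|$. The total is at most $4\delta_i+2\zeta\Pr[\mathcal E]\le12\lambda\sqrt{\delta_i}$.

For the second assertion, interchange left and right for $v$ alone at level 1. This negates $z^1_v$, preserves $y_v$, reverses the side that $v$ chooses, and replaces $\delta_1$ by $1-\delta_1$. The same bound applies.

({\em Proof of (c):}) We may assume $\Delta(u,v)\le\gamma/2$. Let $i\ge0$ be the last level at which one of the two vectors, say $z^i_u$, has squared length at most $\gamma$. At all later levels $|\cos\vartheta|\le1/2$ by \eqref{eq.z}, and so $r\ge\lambda$. Except with probability $he^{-\lambda^2/8}=\gamma$, the objects are in different groups at all those levels.

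Fix such groups, and the signs. Let $Y'_u$ be the label reached by starting in the likeliest level-$i$ cluster of $u$ and following the later choices of $u$. Then $Y'_u$ is independent of $Y_v$, and it differs from $Y_u$ with probability at most $\gamma$. So $(Y_u,Y_v)$ is conditionally within $2\gamma$ of $p_u\times p_v$.
\end{proof}

\begin{theorem}\label{th.alg}
There is a randomized algorithm that, given $0<\eps\le1/20$ and a symmetric matrix with $S^*\ge1-\eps$, outputs a tree of expected score $1-O(\sqrt{\eps\log(1/\eps)})$. Its expected running time is polynomial in the input size, with exponent polynomial in $1/\eps$.
\end{theorem}
\begin{proof}
We try all $n^{O(1/\eta)}$ skeletons and keep the best tree obtained. It suffices to analyze the skeleton of Lemma~\ref{lem.skel}(i).

({\em Relaxation:}) Put $t=\lceil2\gamma^{-4}\ln k\rceil$. The unknowns are distributions of labels $X_A$ for all $A\subseteq V$ with $|A|\le t+2$, consistent on intersections. For each labeling $\ell$ of each $A$ with $|A|\le t$, we require that the matrix
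\[
\big(\Pr[X_A=\ell,\ X_u=a,\ X_v=b]\big)_{(u,a),(v,b)}
\]
be positive semidefinite. We also require $\frac1n\sum_u\Pr[X_A=\ell,X_u=a]=p_a\Pr[X_A=\ell]$ for every label $a$. Subject to this and to $\E\,H(X)\le34\eps$, minimize $\E\,L(X)$. Both expectations are defined pair by pair. This is a semidefinite program of size $(nk)^{O(t)}$. The labeling $\ell^*$ is feasible, so the minimum is at most $L(T^*)+O(\eps)$.

({\em Conditioning:}) Choose $j$ uniformly from $\{0,\ldots,t-1\}$ and draw $j$ objects independently from $\nu$. Draw their labels from the solution and condition on them. This gives a pair system with $\frac1n\sum_up_u=p$, whose pair distributions average to the original ones.

The mean conditional entropy of $X_u$, for $u\sim\nu$, lies between 0 and $\ln k$. Its decrease from $j$ to $j+1$ is the mean conditional mutual information of $X_u$ and $X_v$, for $u,v\sim\nu$. So this information is at most $(\ln k)/t$ on average over $j$. By Pinsker's inequality and concavity,
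\[
\E\,\E_{u,v\sim\nu}\,\Delta(u,v)\le\sqrt{2(\ln k)/t}\le\gamma^2.
\]
Sample $Y$ by Lemma~\ref{lem.round}, and build $T$ from it by Lemma~\ref{lem.skel}(ii).

({\em Light pairs and frequencies:}) Put $e(u,v)=3\gamma+3\Delta(u,v)/\gamma$. Its mean is at most $6\gamma$. By (c), it bounds the distance of $(Y_u,Y_v)$ both from $p_u\times p_v$ and from $(X_u,X_v)$. Thus \eqref{eq.light} gives
\[
\E\,L(Y)\le\E\,L(X)+12\gamma/\eps\le L(T^*)+O(\eps).
\]
Let $p'$ be the label frequencies of $Y$. By (a), $p'_a$ has mean $p_a$ for every outcome of the conditioning. Since $\nu(u)\ge1/(2n)$, summing covariances gives $\E(p'_a-p_a)^2\le1/n+4\cdot6\gamma\le25\gamma$. So $\E\|p'-p\|_1\le5k\sqrt\gamma\le20\eps$.

({\em Heavy pairs:}) Let $\rho\le1$ be the expected violation of a heavy pair in the pair system. If its entry is negative, then \eqref{eq.neg} gives $\delta_i\le2^{i+1}\rho$. By (b) and \eqref{eq.neg}, its expected violation under $Y$ is at most
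\[
4\eta+\sum_{i=1}^h8\cdot2^{-i}\cdot12\lambda\sqrt{2^{i+1}\rho}=O(\eta+\lambda\sqrt\rho).
\]
If its entry is positive, then $1-\delta_1\le9\rho$. By (a), (b) and \eqref{eq.pos}, its expected violation under $Y$ is at most $18\rho+36\lambda\sqrt\rho$.

The weights $|d(u,v)|$ sum to at most 1, and the weighted sum of the values $\rho$ has mean at most $34\eps$. By concavity, $\E\,H(Y)=O(\lambda\sqrt\eps)$.

({\em The score:}) Lemma~\ref{lem.skel}(ii) now gives $\E[L(T)+H(T)]\le L(T^*)+O(\lambda\sqrt\eps)$. Since $H(T^*)\ge0$, we have $\E[C_T-C_{T^*}]=O(P\lambda\sqrt\eps)$. Finally, $M-m\ge P/6$ by Lemma~\ref{lem.norm}, and $\lambda=O(\sqrt{\log(1/\eps)})$.
\end{proof}

\section{Conclusion}

Quartet costs that come from distances are NP-hard to optimize, but they allow guarantees that are conjecturally unavailable for arbitrary costs. In the worst case a misfit $\eps$ between the data and the best tree grows to order $\sqrt{\eps\log(1/\eps)}$ in the tree that can be found efficiently, provided the Small-Set Expansion Hypothesis holds and NP has no randomized polynomial-time algorithms. By Lemma~\ref{lem.files}, no choice of normal compressor avoids this.

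The algorithm of Theorem~\ref{th.alg} shows that the lower bound is sharp, but its running time is far from practical. We do not know whether the same guarantee can be reached with an exponent independent of $\eps$. The best approximation ratio over the whole range of scores also remains open. By the results above it lies strictly between $1/3$ and 1, unless NP has randomized polynomial-time algorithms.

\end{document}
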